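# Exact minimax estimation of discrete distributions under KL loss in the sparse-data regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax expected KL loss for estimating a distribution on $m$ points from $N$ i.i.d. samples when $c=N/m$ is small. Paninski showed that this risk is $(1+o(1))\log(1/c)$. We compute it exactly, for every $N\ge 1$, once $m\ge CN^2\log^2(N+1)$, with $C$ an absolute constant. The least favorable prior makes the distribution uniform on a random set of about $N\log(1/c)$ points. The unique minimax estimator gives the same probability to all observed points, whatever their counts, and the risk is an explicit $N$-term sum maximized over one scalar. For small $c$ we give a necessary and sufficient condition for this solution to be exact, with a sharp threshold at $m\sim eN^2\log^2N$. Below the threshold, the same formula falls short of the minimax risk by $\exp\{-(1+o(1))/(ec\log(1/c))\}$ as $c\to0$, uniformly in $N$.

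## Introduction

Estimating a distribution under Kullback-Leibler (KL) loss is equivalent to predicting the next symbol of a memoryless source under logarithmic loss. The benchmark for this problem is the minimax risk

$$R=\min_{\hat p}\max_p E_p\,D(p\|\hat p),\qquad D(p\|q)=\sum_{i=1}^m p_i\log\frac{p_i}{q_i},$$

where $\hat p$ is a function of $N$ independent samples from $p$. For fixed $m$ and large $N$, Krichevsky (*1*) analyzed the add-constant estimators and Braess and Sauer (*2*) proved that $R\sim(m-1)/2N$. Komaki (*3*) found the next term for distributions kept away from the boundary of the simplex.

For general $m$, the add-one estimator gives $R\le\log(1+\frac{m-1}{N+1})$ (*4*). The closest earlier result to ours is Proposition 4 of Paninski (*5*): as $c=N/m\to0$, we have $R=(1+o(1))\log(1/c)$, and adding the constant $-c\log c$ attains this value. More recent work (*6, 7*) treats high-probability bounds and adaptation to the support size, at the level of rates. The case $N=1$, $m=2$ has been solved exactly (*8*), but we know of no exact solution covering arbitrary sample sizes.

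Here we give such a solution for all sufficiently large alphabets, and locate the point at which it stops being exact (Proposition 4). In the rest of the sparse regime we determine the exponential order of its error (Proposition 2). The unspecified $o(\log(1/c))$ error of (*5*) thus becomes either zero or smaller than every power of $c$.

Several ingredients have precedents. As in (*5*), we compare a Bayes risk with a worst-case bound built from a function of one variable. Priors with a random support appear in (*9, 10*). Harremoës and Topsøe (*11*) showed that uniform distributions are extremal in the tradeoff between entropy and $\sum_i p_i^2$, which is essentially the case $N=1$ of our reduction to uniform distributions. Two-level inputs, and an expansion beginning $\log(1/c)-\log\log(1/c)$, occur for the low-power Poisson channel (*12*). Finally, the bounded normal mean (*13*) is the classical example of a simple prior that is exactly least favorable up to a threshold.

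## Upper bounds

We introduce a one-parameter family of estimators and find their worst cases exactly among distributions with no large atoms. Large atoms are treated later. Write

$$H(x)=-x\log x,\qquad L=\log\frac1c,\qquad G=L-\log L-1,\qquad \tau=\frac{L^{-2/3}}{N},\qquad I=[NL/2,\,2NL].$$

Throughout, $N\ge1$ is arbitrary and $c$ is below a sufficiently small absolute constant. The symbols $O$ and $o$ refer to $c\to0$ and are uniform in $N$ and in all other variables, except for parameters $\varepsilon,\delta$ that are explicitly fixed. A distribution is *light* if all its atoms are at most $\tau$. We write $U_t$ for a uniform distribution on $t$ bins, $n_i$ for the count in bin $i$, and $K$ for the number of bins observed.

For $\sigma\in I$ let $s=\lfloor\sigma\rfloor$ and $\theta=\sigma-s$. With $(t)_k=t(t-1)\cdots(t-k+1)$, define for $0\le k\le N+1$

$$Q_k(t)=(t)_k\,t^{-N},\qquad Z_k=(1-\theta)Q_k(s)+\theta Q_k(s+1),$$

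$$a_k=\frac1{Z_k}\left(\frac{(1-\theta)Q_k(s)}{s}+\frac{\theta Q_k(s+1)}{s+1}\right),\qquad b_k=\frac{1-ka_k}{m-k}.\tag{1}$$

The estimator $q^\sigma$ gives probability $a_K$ to each observed bin and $b_K$ to each unobserved bin. For integer $\sigma$, this just means that every observed bin receives $1/\sigma$. Each $a_k$ is continuous and strictly decreasing in $\sigma$.

Set $u_k=-\log a_k$, $\ell_k=\log(a_k/b_k)$ and $\ell=\log(m/\sigma)$, so that $\ell\le L$ and $\ell\sim L$. With $\Delta$ the forward difference in $k$, we have

$$\begin{gathered}u_k=\log\sigma+O(1/\sigma),\qquad \ell_k=\ell+O(1/L),\\ |\Delta^ru_k|+|\Delta^r\ell_k|=O(\sigma^{-r})\quad(r=1,2).\end{gathered}\tag{2}$$

To check this, write $a_k=1/s-\rho_k/(s(s+1))$, where $\rho_k=\theta Q_k(s+1)/Z_k$. The odds $\rho_k/(1-\rho_k)$ are proportional to $1/(s+1-k)$, so $\Delta\rho_k=O(1/\sigma)$ and $\Delta a_k=O(\sigma^{-3})$. Hence $\Delta u_k$ and $\Delta^2u_k$ are both $O(\sigma^{-2})$. Also, $1-ka_k=1-O(1/L)$ has first differences $O(1/\sigma)$ and second differences $O(\sigma^{-2})$, and therefore so does its logarithm. The rest of eq. (2) follows from $\ell_k=-u_k+\log(m-k)-\log(1-ka_k)$.

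In terms of the missing mass $M=\sum_ip_i1\{n_i=0\}$, the risk of $q^\sigma$ is

$$F_\sigma(p)=\sum_ip_i\log p_i+E_p(u_K+M\ell_K).\tag{3}$$

Since $K\le N$, this formula makes sense on any finite number of bins, and we use it to define $F=F_\sigma$ there as well. Relabeling bins or adding bins of mass zero does not change $F$.

### A separable approximation

Write $F(p)=\sum_ip_i\,g(p_i)+\mathcal E(p)$, where

$$g(x)=\log(\sigma x)+\ell(1-x)^N,\qquad \mathcal E(p)=E_p\Psi,\qquad \Psi=u_K-\log\sigma+M(\ell_K-\ell).$$

The remainder is small, and so is its Lipschitz constant:

$$|\mathcal E(p)|=O(1/L),\qquad |\mathcal E(p)-\mathcal E(p')|\le O(1/L)\,\|p-p'\|_1.\tag{4}$$

The first bound follows from eq. (2). For the second, it suffices to bound the derivative of $\mathcal E$ when mass is moved from bin $j$ to bin $i$. The explicit dependence of $M$ on $p$ contributes $O(1/L)$. The dependence through the sampling law contributes $N$ times the expected change in $\Psi$ when the last sample is switched from $j$ to $i$. This switch changes $K$ by at most one. It changes $M$, in expected absolute value, by at most $p_i(1-p_i)^{N-1}+p_j(1-p_j)^{N-1}\le2/N$. By eq. (2), the contribution is $O(N/\sigma)+O(1/L)=O(1/L)$.

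We need three estimates of $g$ on $(0,1]$:

$$g(x)=G+1+\log y-(1+o(1))\,y,\quad y=NLx,\qquad\text{for }x\le\tau;\tag{5}$$

$$g(x)\le G-1\qquad\text{for }\tau/2\le x\le L/N;\tag{6}$$

$$g(x)=\log(\sigma x)+o(1)\qquad\text{for }x>L/N.\tag{7}$$

Eq. (5) follows from $g(x)=\log(mx)-\ell\,[1-(1-x)^N]$ and $N\tau\to0$. In the range of eq. (6), the same formula gives $g(x)\le L+\log L-(\frac12+o(1))L^{1/3}$. Eq. (7) holds because $\ell(1-x)^N\le Le^{-L}$ there. Note that eq. (5) implies $g\le G+o(1)$ on $(0,\tau]$.

To *split* an atom $x\ge\tau/2$ is to divide it into $\lceil NLx\rceil$ equal atoms, using bins of mass zero. Since $NL\tau\to\infty$, each new atom has size $(1+o(1))/NL<\tau$, at which $g=G+o(1)$. By eq. (4), if $p'$ is obtained from $p$ by splitting some atoms, then

$$F(p)\le F(p')+\sum_{i\text{ split}}p_i\,\big(g(p_i)-G+o(1)\big).\tag{8}$$

### Redistributing mass between two bins

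For an exact solution we need two strict convexity properties of $F$ itself. The first is the following.

*Fix all coordinates but $p_i,p_j$, and suppose $0<x=p_i+p_j\le\tau$. Then $F$ is a strictly convex function of $w=p_ip_j/x^2\in[0,1/4]$.*

Let $z=p_i/x$ and $P_\nu=z^\nu+(1-z)^\nu$. Then $P_0=2$, $P_1=1$ and $P_\nu=P_{\nu-1}-wP_{\nu-2}$. So $P_\nu$ is a polynomial in $w$ of degree at most $\nu/2$, and the absolute values of its coefficients sum to at most $2^{\nu+1}$.

Let $K'$ and $M'$ be the number of observed bins and the missing mass outside $\{i,j\}$. The joint law of $(n_i+n_j,K',M')$ does not depend on $z$, and we condition on these variables. If $n_i+n_j=0$, then $u_K+M\ell_K$ does not depend on $z$. If $n_i+n_j=\nu\ge1$, bin $j$ is missed with probability $z^\nu$ and bin $i$ with probability $(1-z)^\nu$. The conditional mean of $u_K+M\ell_K$ is then

$$\text{const}-(\Delta u_{K'+1}+M'\Delta\ell_{K'+1})\,P_\nu+x\,\ell_{K'+1}\,wP_{\nu-1}.$$

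This is affine in $w$ for $\nu\le2$. For $\nu\ge3$, its second derivative is $O(\nu^22^\nu(1/\sigma+xL))$. Since $\Pr(n_i+n_j=\nu)\le(Nx)^\nu/\nu!$ and $Nx\le L^{-2/3}$,

$$\frac{d^2}{dw^2}E_p(u_K+M\ell_K)=O\big((1/\sigma+xL)(Nx)^3\big)=O(x/L).$$

On the other hand,

$$p_i\log p_i+p_j\log p_j=x\log\frac x2+x\sum_{r\ge1}\frac{(1-4w)^r}{2r(2r-1)}.$$

Every term of the series is convex, and the term $r=2$ contributes $8x/3$ to the second derivative. This dominates $O(x/L)$ and proves the claim.

### Varying the support size

The second property concerns uniform distributions.

*There is a strictly concave function $\phi$ on $(0,\tau]$ with $F(U_t)=\phi(1/t)$ for all integers $t\ge1/\tau$.*

Put $x=1/t$. Under $U_t$, the number of observed bins is a Markov chain, and $E\psi(K)=(T^N\psi)(0)$, where

$$T\psi(k)=(1-kx)\psi(k+1)+kx\,\psi(k).$$

Here $T$ maps functions on $\{0,\dots,n\}$ to functions on $\{0,\dots,n-1\}$, for $n\le N$. The polynomial $\Phi_\psi(x)=(T^N\psi)(0)$ is defined for all real $x$. By induction on $r$,

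$$\Delta^rT\psi(k)=(1-(k+r)x)\,\Delta^r\psi(k+1)+kx\,\Delta^r\psi(k).$$

Thus $\|\Delta^rT\psi\|\le\|\Delta^r\psi\|$ in the maximum norm, for $r\ge0$ and $0\le x\le\tau$.

The derivative $T'=dT/dx$ is given by $T'\psi(k)=-k\Delta\psi(k)$. It does not depend on $x$, and it satisfies $\|T'\psi\|\le N\|\Delta\psi\|$ and $\|\Delta T'\psi\|\le\|\Delta\psi\|+N\|\Delta^2\psi\|$. Differentiating the product $T^N$ gives

$$|\Phi_\psi'|\le N^2\|\Delta\psi\|,\qquad|\Phi_\psi''|\le N^3\big(\|\Delta\psi\|+N\|\Delta^2\psi\|\big).$$

Since $M=1-xK$ under $U_t$, we may take $\phi=g+\Phi_{\psi_1}-x\Phi_{\psi_2}$, with

$$\psi_1(k)=u_k-\log\sigma+\ell_k-\ell,\qquad\psi_2(k)=k(\ell_k-\ell).$$

By eq. (2), the quantity $\|\Delta\psi\|+N\|\Delta^2\psi\|$ is $O(1/\sigma)$ for $\psi_1$ and $O(1/L)$ for $\psi_2$. Therefore

$$\phi''(x)\le-\frac1{x^2}+\ell N^2+O(N^2/L)\le N^2\big(-L^{4/3}+L+O(1/L)\big)<0.$$

### The worst light distributions

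We now combine these facts.

*Among all finitely supported light distributions, $F_\sigma$ attains its maximum, and every maximizer is uniform. The set $\mathcal T(\sigma)$ of maximizing support sizes consists of one integer or two consecutive integers, each of size $(1+o(1))NL$.*

Fix any $m'\ge m$, and let $p$ maximize $F$ over the compact set of light distributions on $m'$ bins. Any two positive atoms of size at most $\tau/2$ are equal. Indeed, redistributing their mass preserves lightness, and a strictly convex function of $w$ has no maximum in $(0,1/4)$.

If there are two or more such atoms, their common size $x$ is at least $1/(2NL)$. Otherwise, by eq. (4), merging two of them would increase $F$ by at least $2x(\log2-\ell Nx-O(1/L))>0$. So $p$ has at most $2NL+1$ positive atoms, and at least $NL$ bins have mass zero. There is thus room to split any atom larger than $\tau/2$, which would increase $F$ by eqs. (6) and (8). Hence no such atom exists, and $p=U_t$ for some $t$.

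By eqs. (4) and (5), with $y=NL/t$,

$$F(U_t)=G+1+\log y-(1+o(1))y+o(1).$$

Comparison with the support size $\lceil NL\rceil$ shows that $y=1+o(1)$ and that the maximum is $G+o(1)$. In particular $t\le m$, so the answer does not depend on $m'$. Finally, strict concavity of $\phi$ allows at most two maximizing values of $t$, and if there are two they are consecutive.

## Lower bounds

The minimax risk is at least the Bayes risk of any prior $\pi$. If $\bar p$ is the posterior mean, expanding the logarithm shows that every estimator $q$ satisfies

$$\int E_pD(p\|q)\,d\pi(p)=\int E_pD(p\|\bar p)\,d\pi(p)+E\,D(\bar p\|q).\tag{9}$$

So $\bar p$ is the Bayes estimator, and it is the only one when every sample has positive marginal probability.

In place of the Dirichlet priors of (*5*), we use the priors suggested by the last section. Under $\pi_\sigma$, a size $t$ is chosen to be $s$ with probability $1-\theta$ and $s+1$ with probability $\theta$. Then $p$ is uniform on a uniformly random set of $t$ bins. Given $t$, a particular sample sequence with $k$ distinct values has probability

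$$\frac{(t)_k}{(m)_k}\,t^{-N}=\frac{Q_k(t)}{(m)_k}>0.\tag{10}$$

The posterior mean of an observed bin is therefore $a_k$. By symmetry among the unobserved bins, the Bayes estimator is $q^\sigma$.

The Bayes risk is the expected entropy of the posterior mean minus the expected entropy of $p$. With $S(N,k)$ the Stirling numbers of the second kind, it equals

$$B(\sigma)=\sum_{k=1}^NS(N,k)\,Z_k\,\big[kH(a_k)+(m-k)H(b_k)\big]-(1-\theta)\log s-\theta\log(s+1).\tag{11}$$

Our lower bound is

$$R\ \ge\ V:=\max_{\sigma\in I}B(\sigma).\tag{12}$$

## Asymptotic analysis

We now determine when eq. (12) is an equality, and how large the gap is otherwise. All statements are for $c$ below an absolute constant and are uniform in $N\ge1$. We begin with light distributions.

**Proposition 1.** *The function $B$ has a unique maximizer $\sigma^*$ in $I$, with $\sigma^*=(1+o(1))NL$ and $V=G+o(1)$. The maximum of $F_{\sigma^*}$ over light distributions equals $V$, and it is attained at every point of the support of $\pi_{\sigma^*}$.*

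*Proof.* Kakutani's theorem (*14*) states that a map from a compact interval to its nonempty closed subintervals has a fixed point if its graph is closed. The set $\mathcal T(\sigma)$ consists of the maximizers of $F_\sigma(U_t)$ over the finitely many integers $t\in I$. By continuity, $\mathcal T(\sigma')\subseteq\mathcal T(\sigma)$ for all $\sigma'$ near $\sigma$. The theorem therefore applies to the convex hull of $\mathcal T(\sigma)$, and gives $\sigma^*\in\operatorname{conv}\mathcal T(\sigma^*)$.

Because $\mathcal T(\sigma^*)$ is one integer or two consecutive integers, it contains $\lfloor\sigma^*\rfloor$ and $\lceil\sigma^*\rceil$. So $\pi_{\sigma^*}$ is supported on light maximizers of $F_{\sigma^*}$, and the maximum equals $B(\sigma^*)$. Any other $\pi_\sigma$, $\sigma\in I$, is also supported on light distributions, and $q^\sigma\ne q^{\sigma^*}$. By eq. (9),

$$B(\sigma)<\int F_{\sigma^*}\,d\pi_\sigma\le B(\sigma^*).$$

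The estimates of $\sigma^*$ and $V$ were obtained with the worst light distributions. $\square$

From now on $\sigma=\sigma^*$, and we write $q^*$, $\pi^*$ and $F$ for the corresponding estimator, prior and risk. Splitting every atom larger than $\tau$, with extra bins if needed, produces a light distribution. So eq. (8) and Proposition 1 give, for every $p$,

$$F(p)\le V+\sum_{p_i>\tau}p_i\,\big(g(p_i)-G+o(1)\big).\tag{13}$$

By eqs. (6) and (7), the terms with $p_i\le L/N$ are negative, while

$$g(x)-G=\log\frac x\xi+o(1)\quad\text{for }x>\frac LN,\qquad\text{where }\ \xi=\frac{e^G}{NL}=\frac{m}{eN^2L^2}.\tag{14}$$

Thus only atoms of size about $\xi$ or more can push the risk above $V$. Their expected count is at least about $N\xi=e^{L-1}/L^2$, which exceeds every power of $L$. They are therefore easy to detect, and guarding against them costs very little.

**Proposition 2.** *As $c\to0$,*

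$$0\le R-V\le\exp\left(-\frac{1-o(1)}{e\,H(c)}\right).$$

*For every fixed $\delta>0$, uniformly over $m\le(e-\delta)N^2L^2$,*

$$R-V=\exp\left(-\frac{1+o(1)}{e\,H(c)}\right).$$

The second statement includes the regime in which $c$ is small and fixed while $N\to\infty$. Neither statement has an additional error term in $N$.

*Proof of the upper bound.* Fix $\varepsilon\in(0,1/2)$, and let $J=\lceil(1-\varepsilon)^2N\xi\rceil$. Define

$$\zeta_i=\frac{\varepsilon n_i}{4N}\,1\{n_i\ge J\},\qquad\zeta=\sum_i\zeta_i\le\frac\varepsilon4,\qquad\tilde q_i=(1-\zeta)q^*_i+\zeta_i.$$

We have $\tilde q_i\ge(1-\zeta)\max(q_i^*,\zeta_i)$, and $q_i^*\le1/s$ on observed bins. Hence $\log(q_i^*/\tilde q_i)\le2\zeta-\log^+(s\zeta_i)$. The risk of $\tilde q$ is therefore at most $F(p)+\sum_ip_i\,d(p_i)$, where for a bin of mass $x$

$$d(x)=\frac\varepsilon2\Pr\big(\mathrm{Bin}(N-1,x)\ge J-1\big)-E\log^+(s\zeta_i).$$

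We combine this with eq. (13), considering three ranges of $x$.

If $x\le\tau$, a union bound gives $d(x)\le(Nx)^{J-1}/(J-1)!\le1/(J-1)!$.

If $\tau<x\le(1-\varepsilon)\xi$, eqs. (6) and (14) give $g(x)-G+d(x)\le-\varepsilon/2+o(1)$.

If $x>(1-\varepsilon)\xi$, then $Nx>L$. By Chebyshev's inequality, $n_i\ge(1-\varepsilon)Nx$ with probability at least $1-1/(\varepsilon^2Nx)$. On that event $n_i\ge J$ and $\log(s\zeta_i)\ge\log(\sigma x)-O(1)$. Using eq. (7) and $\sigma\le2NL$, we obtain

$$g(x)+d(x)\le O(1)+\frac{\log(2L\cdot Nx)}{\varepsilon^2Nx}=O(1),$$

whereas $G\to\infty$.

So all atoms larger than $\tau$ contribute negative terms, and $R\le V+1/(J-1)!$. Since $\log J\sim L$ and $N\xi L=1/(eH(c))$, Stirling's formula gives $\log(J-1)!\sim(1-\varepsilon)^2/(eH(c))$. As $\varepsilon$ is arbitrary, the upper bound follows.

*Proof of the lower bound.* We add large atoms to the prior, so rarely that even a large count is usually no evidence of one. Here $\xi\le1-\delta/e$. Fix $\varepsilon>0$ with $(1+\varepsilon)(1-\delta/e)<1$, and let $t$ be a support size of probability at least $1/2$ under $\pi^*$. Put

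$$r=\lceil(1+\varepsilon)\xi t\rceil\le t,\qquad x=r/t,\qquad J=(1+\varepsilon)Nx,\qquad\mu=t\,r^{-J-2}.$$

Then $r\sim(1+\varepsilon)e^G$ and $x\sim(1+\varepsilon)\xi$. If $\mu\le1/2$, set $h=1$ and $\beta=\mu$. Otherwise set $h=\lceil\mu\rceil$ and $\beta=1$, and note that $h\le2\mu$ and $rh\le t/2$. In both cases $\beta h\ge\mu$.

Form $p'$ from $U_t$ by merging $h$ disjoint groups of $r$ atoms into $h$ *heavy* atoms of mass $x$. Let $\pi'$ be the law of a uniformly random relabeling of $p'$, and consider the prior $\tilde\pi=(1-\beta)\pi^*+\beta\pi'$. Since $F(U_t)=V$, eqs. (4), (5) and (14) give

$$\int F\,d\tilde\pi=V+\beta hx\,\big(\log(1+\varepsilon)+o(1)\big).\tag{15}$$

Let $\bar p$ be the posterior mean under $\tilde\pi$. We will show that $E\,D(\bar p\|q^*)=o(\beta hx)$.

Let $\omega$ be the posterior probability of the component $\pi'$, and let $\eta_i$ be the posterior probability that bin $i$ is heavy. For an observed bin,

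$$\eta_i\le4\,r^{\,n_i-J-2}.\tag{16}$$

To see this, suppose first that $\mu\le1/2$. Under $\pi'$, the probability of a given sequence with $k$ distinct values, jointly with bin $i$ being heavy, is $(t-r)_{k-1}\,r^{n_i}t^{-N}/(m)_k$. By eq. (10), this is at most $2r^{n_i}/t$ times the probability of the sequence under $\pi^*$. Hence $\eta_i\le4\mu r^{n_i}/t$, which is eq. (16).

Now suppose that $\mu>1/2$, and condition also on the support, which has $t-rh+h$ points. The posterior probability of a heavy set $A$ is proportional to $\prod_{j\in A}r^{n_j}$. Let $e_h$ be the $h$th elementary symmetric polynomial of the numbers $r^{n_j}$ over the support. These numbers are at least one, so $he_h\ge(t-rh+1)e_{h-1}$. Bin $i$ is thus heavy with conditional probability at most $r^{n_i}e_{h-1}/e_h\le4\mu r^{n_i}/t$. Averaging over the support proves eq. (16).

For an observed bin we have $\bar p_i=(1-\omega)a_K+\omega/t+\eta_i(r-1)/t$. So $v_i=\bar p_i/q_i^*-1$ satisfies

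$$|v_i|=O(\omega/\sigma+r\eta_i),\qquad1+v_i\le2r\le e^L.$$

By eq. (16), $v_i=o(1)$ whenever $1\le n_i\le J$. Let $A_1$ and $A_2$ be the sums of $|\bar p_i-q_i^*|$ over the bins with $1\le n_i\le J$ and with $n_i>J$, respectively. Then $A_1=o(1)$ and $A_2\le2$.

Now $D(\bar p\|q^*)=\sum_iq_i^*\,\chi(v_i)$, where $\chi(v)=(1+v)\log(1+v)-v$. We have $\chi(v)\le v^2$ for all $v\ge-1$, and $\chi(v)\le L|v|$ if also $1+v\le e^L$. The observed bins therefore contribute at most $o(1)A_1+LA_2$. On the unobserved bins, both $\bar p$ and $q^*$ are constant, and $q^*$ has total mass at least $1/2$. These bins contribute at most $2(A_1+A_2)^2$. Altogether,

$$D(\bar p\|q^*)\le o(1)\,A_1+O(L)\,A_2.$$

We have $E\omega=\beta$ and $E\sum_i\eta_i=\beta h$. Moreover, by Chebyshev's inequality,

$$E\sum_i\eta_i1\{n_i>J\}=\beta h\Pr\big(\mathrm{Bin}(N,x)>J\big)\le\frac{\beta h}{\varepsilon^2Nx}.$$

Since $1/\sigma=O(x/r)$, it follows that $EA_1=O(\beta hx)$ and $EA_2=\beta hx\,O(1/r+1/(Nx))$. Both $r$ and $Nx$ exceed every power of $L$, so $E\,D(\bar p\|q^*)=o(\beta hx)$.

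By eqs. (9) and (15), the Bayes risk of $\tilde\pi$ exceeds $V$ by at least

$$\tfrac12\log(1+\varepsilon)\,\mu x=\tfrac12\log(1+\varepsilon)\,r^{-J-1}=\exp\left(-\frac{(1+\varepsilon)^2+o(1)}{eH(c)}\right).$$

Again $\varepsilon$ may be taken arbitrarily small. $\square$

Proposition 2 reduces expansions of $R$ to expansions of eq. (11). It also shows that add-constant estimators, though optimal to first order (*5*), are far less accurate than $\tilde q$.

**Proposition 3.** *As $c\to0$,*

$$R=L-\log L-1+\frac1L\left(\log L+\frac32-\frac1{2N}\right)+O\!\left(\frac{\log^2L}{L^2}\right).$$

*For $N\ge2$, every add-constant estimator has worst-case risk at least $R+\kappa/L^2$, with $\kappa>0$ an absolute constant.*

*Proof.* For an integer $t\in I$, the estimator $q^t$ is exact on the observed bins under $U_t$, so

$$B(t)=E_{U_t}\left[\Big(1-\frac Kt\Big)\log\frac{m-K}{t-K}\right]=\Big(1-\frac1t\Big)^N\log\frac mt+\frac Nt+O(L^{-2}).$$

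With $y=NL/t\in[1/2,2]$, this becomes

$$B(t)=G+(1+\log y-y)+\frac{y(\log L-\log y+1)+(1-1/N)y^2/2}{L}+O\!\left(\frac{\log L}{L^2}\right).$$

Here $1+\log y-y\le-(y-1)^2/8$, and the fraction has Lipschitz constant $O(\log L/L)$ in $y$. So every $B(t)$ is at most the stated expression, within the stated error. The choice $t=\lceil NL\rceil$, for which $y=1+O(1/L)$, attains it within that error.

To pass to $V$, note that the coordinates of $q^s$ and $q^{s+1}$ have ratios $1+O(1/\sigma)$, so $D(q^{s+1}\|q^s)=O(\sigma^{-2})$. Using the estimator $q^s$ under $\pi^*$, eq. (9) gives $V\le(1-\theta)B(s)+\theta B(s+1)+O(L^{-2})$. The expansion now follows from Proposition 2.

The add-$\alpha$ estimator gives probability $y_j=(j+\alpha)/(N+m\alpha)$ to a bin with count $j$. If $\alpha\le1$ then $y_2/y_1\ge3/2$, and if $\alpha>1$ then $y_1\le2/m$. In either case $\sigma y_j\notin[0.9,1.1]$ for some $j\in\{1,2\}$, whereas $\sigma a_K=1+o(1)$. Write the divergence from $q^*$ to this estimator as a sum of nonnegative terms of the form $a\log(a/y)-a+y$. Each bin with count $j$ contributes at least a constant times $1/\sigma$. For $N\ge2$, the expected number of such bins under $\pi^*$ is at least a constant times $N^2/\sigma$. By eq. (9), the average risk exceeds $V$ by at least a constant times $L^{-2}$, and $R-V=o(L^{-2})$. $\square$

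We come to the main result. When $\xi>1$, an atom of the dangerous size does not fit into a probability distribution, and the gap vanishes.

**Proposition 4.** *There is an absolute constant $c_0>0$ such that, for all $N\ge1$ and $m\ge N/c_0$,*

$$R=V\quad\text{if and only if}\quad\log\frac1{a_1}\le V,$$

*where $a_1$ is given by eq. (1) at $\sigma^*$. In that case $q^*$ is the unique minimax estimator, and $\pi^*$ is the unique permutation-invariant least favorable prior.*

*For fixed $\delta>0$ and $c$ small enough, the condition holds if $m\ge(e+\delta)N^2L^2$ and fails if $m\le(e-\delta)N^2L^2$. The threshold is thus $m\sim eN^2\log^2N$ as $N\to\infty$. For an absolute constant $C$, we have $R=V$ whenever $N\ge1$ and $m\ge CN^2\log^2(N+1)$.*

The quantity $u_1=\log(1/a_1)$ is the risk of $q^*$ at a point mass. So minimaxity over the whole simplex is decided by testing this one distribution.

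*Proof.* A minimax estimator exists, because the worst-case risk is lower semicontinuous on the compact set of estimators. If $R=V$, every minimax estimator is Bayes for $\pi^*$, and so equals $q^*$. Its risk at a point mass is then at most $V$. This proves necessity and the uniqueness of the estimator.

For the converse, Proposition 1 and eq. (2) give

$$u_1-V=\log\sigma-G+o(1)=-\log\xi+o(1).\tag{17}$$

Suppose that $u_1\le V$, so that $\xi\ge1-o(1)$. Let $p$ maximize $F$ over all distributions on $m$ bins; then $F(p)\ge V$. If $p$ is light, then $F(p)=V$ by Proposition 1. We show that otherwise $p$ is a point mass.

If $p$ is not light, eq. (13) shows that some atom $x>\tau$ has $g(x)\ge G-o(1)$. By eqs. (6) and (14), $x>L/N$ and

$$1\ge x\ge(1-o(1))\,\xi\ge1-o(1).$$

In particular $N>L$, $\xi=1+o(1)$ and $\log\sigma=G+o(1)$. By eqs. (5)–(7), all other atoms have $g\le G+o(1)$. Suppose that $x<1$, and move all remaining mass onto this atom. By eq. (4), $F$ increases by at least

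$$\log\sigma-x\,g(x)-(1-x)(G+o(1))=H(x)-x\ell(1-x)^N-o(1)(1-x).$$

Now $H(x)=(1+o(1))(1-x)$ and $\ell(1-x)^{N-1}\le L\,2^{1-L}=o(1)$. The increase is therefore positive, a contradiction. So $p$ is a point mass, and $F(p)=u_1\le V$. In both cases $\max F=V$, and hence $R=V$.

Next, any least favorable prior is supported on maximizers of $F$ and has $q^*$ as a Bayes estimator. If it is permutation invariant, it is thus a mixture of some $\pi_{\sigma'}$, with $\sigma'\in\operatorname{conv}\mathcal T(\sigma^*)$, and the uniform prior on point masses. The first component has positive weight, since $V>0$. If the second is absent, strict monotonicity of $a_1$ gives $\sigma'=\sigma^*$. If it is present, then $N>L\ge2$ as shown above, and samples with $K=2$ give $\sigma'=\sigma^*$. But the posterior mean of the observed bin when $K=1$ would then exceed $a_1$, a contradiction. So the prior is $\pi^*$.

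The assertions involving $\delta$ follow from eq. (17) and $\xi=m/(eN^2L^2)$. For fixed $N$, the quantity $\xi$ increases with $m$ when $L>2$. When $m$ is of order $N^2\log^2N$ and $N\to\infty$, we have $L\sim\log N$, which locates the threshold. Finally, at $m=CN^2\log^2(N+1)$ we have $L\le\log C+3\log(N+1)$. For large $C$ this makes $c$ small and $\xi\ge2$, simultaneously for all $N\ge1$, and the same holds for all larger $m$. $\square$

## Discussion

Above the threshold, the minimax estimator uses only the set of observed bins: a bin seen $N-1$ times receives the same probability as a bin seen once. This says something about the worst-case criterion itself. Underestimating a frequent bin costs at most about $\log(NL)$, while the unseen bins already force a loss of about $\log(m/(eNL))$. The counts begin to matter only when the first cost exceeds the second. Even then, by Proposition 2, it is enough to react to counts of order $1/(cL^2)$ or more in order to come exponentially close to the minimax risk.

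The function $H(c)$, which Paninski (*5*) identified as the right add-constant parameter, reappears here in two roles. It is asymptotically the fraction $\sigma^*/m$ of bins used by the least favorable prior, and it sets the exponent of the gap $R-V$.

Two limitations remain. We have not optimized $c_0$, and the value implicit in the proofs is very small, so these results do not address $N\approx m$. Also, below the threshold we have found the exponential order of $R-V$ but not the exact least favorable prior. The proof of Proposition 2 suggests that this prior contains rare atoms of size close to $\xi$, and it would be interesting to describe them exactly.
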